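\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathcal{C}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Spike per Dimension:\\
The Exact Minimax Peak of Fully Actuated Adaptive Control\\
from Rest under Large Spectral-Norm Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

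\begin{abstract}
We study the system $x_{t+1}=Ax_t+u_t+w_t$ in Euclidean $\R^n$, started at $x_0=0$, with adversarial disturbances $|w_t|\le1$ and an unknown constant matrix of spectral norm at most $\Delta$. Ho (2026) proved that for $n=1$ the least peak a causal controller can guarantee is $1+\Delta$, and left the value in higher dimensions open. We prove that in every dimension it is exactly
\[
\gamma_n^\star(\Delta)=1+\Delta+\dots+\Delta^n
\]
for all $\Delta$ above a threshold depending on $n$, and also at $\Delta=1$. The lower bound holds for every $\Delta>0$. We also strengthen the scalar theorem itself. An explicit least-squares law, which knows the disturbance bound but no bound on the pole $a$, guarantees the peak $1+|a|$, and is therefore minimax optimal for all $\Delta$ at once. In dimension $n$ the same law is within a factor $1+3(n+1)/\Delta$ of the value for every $\Delta\ge4$.
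\end{abstract}

\section{Introduction}\label{sec:intro}

A controller that must learn an unstable plant while regulating it cannot avoid a transient. When the state is subject to hard limits, the quantity that matters is the smallest transient that can be guaranteed against every admissible plant and disturbance. We consider this question for
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+u_t+w_t,\qquad x_0=0,\qquad x_t,u_t,w_t\in\R^n .
\end{equation}
With $|\cdot|$ the Euclidean norm, $\|\cdot\|$ the spectral norm and $\mathcal K$ the class of causal deterministic state-feedback laws, the value of the game is
\begin{equation}\label{eq:value}
\gamma_n^\star(\Delta)=\inf_{K\in\mathcal K}\ \sup_{\|A\|\le\Delta}\ \sup_{|w_0|,|w_1|,\ldots\le1}\ \sup_{t\ge0}|x_t| .
\end{equation}
\citet{ho2026} showed that $\gamma_1^\star(\Delta)=1+\Delta$. For entrywise bounded matrices he conjectured growth of order $\Delta^n$, and he listed the exact value as open already in the plane.

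\paragraph{Main result.} We prove (Theorem~\ref{thm:main}) that for each $n$ there is a finite $\Delta_0(n)$ such that
\[
\boxed{\ \gamma_n^\star(\Delta)=1+\Delta+\dots+\Delta^n\quad\text{if }\Delta\ge\Delta_0(n)\text{ or }\Delta=1.\ }
\]
This is an equality, with no lost constant and no remainder. The adversary obtains one kick and one full amplification per dimension, and no amount of preparation at small amplitude adds anything to that.

\paragraph{The scalar optimum needs no prior.} Ho's optimal law uses $\Delta$, and the laws without a prior examined in his paper fall short of $1+\Delta$. Theorem~\ref{thm:free} gives a single recursive law that guarantees $|x_t|\le1+|a|$ for every real pole $a$. It uses only the disturbance bound. In each fixed dimension the ratio of its guarantee to $\gamma_n^\star(\Delta)$ tends to one as $\Delta\to\infty$.

\paragraph{Why starting from rest is delicate.} Let $n\ge2$. From a state $\tau d$ with $|d|=1$ and $0<\tau\le1$, under zero input, the adversary can add a disturbance orthogonal to $Ad$. This produces a state of norm $\rho=(1+\tau^2\Delta^2)^{1/2}$ while the possible values of $Ad$ still have circumradius $\Delta/\rho$. Uncertainty is thus traded for amplitude at no loss, along a continuum of openings. When $\Delta/\rho$ is close to $1$, an attack that later reuses $d$ and an attack that does not are almost equally dangerous, and each input must answer both. We measure these threats by elementary symmetric functions of covariance matrices on the consistent set. Each function obeys an exact one-step inequality, and the main work is to enforce two consecutive ones with the same input.

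The scope is as follows. The exact value concerns Euclidean norms and a spectral-norm prior. The threshold $\Delta_0(n)$ produced by the proof is very large and we do not estimate it. For $n\ge2$ we do not determine the value at the remaining $\Delta$, and we make no claim that the exactly optimal law is efficiently computable.

\subsection{Related work}

\paragraph{Worst-case adaptive control.} The closest work is \citet{ho2026}. We take from it the game and the plan of bounding a product of state size and surviving uncertainty; our Lemma~\ref{lem:window} plays the part of its window lemma. For fully actuated systems, \citet{hodoyle} obtain finite peak bounds with no knowledge of either $A$ or the disturbance bound, and \citet{ho2021} give general guarantees through consistent model chasing. Neither identifies the minimax value. For the $\ell_2$-gain, \citet{cghm} give bounds exponential in the dimension, and \citet{rantzer} solves a fully actuated minimax problem with a quadratic criterion. Our lower bound sends the state into a fresh orthogonal direction at each step, the idea behind the exponential lower bound of \citet{chenhazan}.

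\paragraph{Set-membership identification.} Least-squares recursions with data-dependent weights and a dead zone are classical under bounded noise \citep{fogel,lozano}. The estimator of Definition~\ref{def:rls} belongs to this family, and we claim no novelty for its form. Our contribution there is the closed-loop peak bound.

\paragraph{Centers and variances.} The squared circumradius of a compact Euclidean set is the largest variance of a probability measure on it; see \citet{limmccann}. Lemma~\ref{lem:center} is a version of this duality with variable radii. It is proved by the minimax argument familiar from the extension theorem of \citet{kirszbraun}.

\subsection{Notation}

Put $G_k=\Delta^k+\Delta^{k+1}+\dots+\Delta^n$, so the claimed value is $G_0$. We write $\sigma_m$ for the $m$th elementary symmetric polynomial of a list of numbers, or of the eigenvalues of a symmetric $n\times n$ matrix. In the matrix case it is the sum of the principal $m\times m$ minors, with $\sigma_0=1$ and $\sigma_{n+1}=0$. We use the following fact \citep{marcus}: for $1\le m\le n$, the function $\sigma_m^{1/m}$ is concave and nondecreasing on positive semidefinite matrices. The compression of $C$ to a subspace $X$ is $C|_X$, and $\|\cdot\|_F$ is the Frobenius norm. The symbols $O$ and $o$ refer to $\Delta\to\infty$ with $n$ fixed, and are uniform over all plays.

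\section{Problem formulation}\label{sec:problem}

A \emph{position} is a pair $(S,x)$, where $x$ is the current state and $S$ is the compact convex set of matrices with $\|A\|\le\Delta$ that are consistent with the past. We write $r=|x|$. The controller chooses a \emph{center} $z$ and applies $u=-z$. It then observes the next state, and hence $y=Ax+w$. Set
\[
Y=\{Ax+w: A\in S,\ |w|\le1\},\qquad S_y=\{A\in S:|Ax-y|\le1\}.
\]
The next position is $(S_y,y-z)$ for some $y\in Y$. The set $Y$ is compact and convex, and its diameter $D$ satisfies
\begin{equation}\label{eq:diam}
D\le2\Delta r+2 .
\end{equation}

\section{Main results: the exact value and a prior-free law}\label{sec:main}

\begin{theorem}[Exact minimax value]\label{thm:main}
For all $n\ge1$ and $\Delta>0$ we have $\gamma_n^\star(\Delta)\ge1+\Delta+\dots+\Delta^n$. For each $n$ there is $\Delta_0(n)<\infty$ such that equality holds, and the infimum in \eqref{eq:value} is attained, whenever $\Delta\ge\Delta_0(n)$ or $\Delta=1$.
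\end{theorem}

The optimal law for large $\Delta$ is built in Section~\ref{sec:ub}. The second theorem concerns a much simpler law.

\begin{definition}[Prior-free deadbeat law]\label{def:rls}
Start from $\hat A_0=0$ and $P_0=I$, and apply $u_t=-\hat A_tx_t$. If $|x_{t+1}|\le1$, leave both matrices unchanged. Otherwise $x_t\ne0$, and with $\lambda_t=1-|x_{t+1}|^{-2}$ set
\[
\hat A_{t+1}=\hat A_t+\lambda_t\frac{x_{t+1}x_t^\top P_t}{x_t^\top P_tx_t},\qquad
P_{t+1}=P_t-\lambda_t\frac{P_tx_tx_t^\top P_t}{x_t^\top P_tx_t}.
\]
\end{definition}

\begin{theorem}[Guarantees without a prior]\label{thm:free}
Let $A$ be any real $n\times n$ matrix and put $F_k=(\|A\|_F^2/k)^{k/2}$. If $|w_t|\le1$ for all $t$, then \eqref{eq:sys} under the law of Definition~\ref{def:rls} satisfies
\begin{equation}\label{eq:free}
\sup_t|x_t|\le1+\sum_{k=1}^{n-1}(k+2)F_k+F_n .
\end{equation}
In particular:
\begin{enumerate}[label=(\roman*),nosep]
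\item For $n=1$ and $A=a$ the peak is at most $1+|a|$, so this one law attains $\gamma_1^\star(\Delta)$ for every $\Delta>0$.
\item If $\|A\|\le\Delta$ and $\Delta\ge4$, the peak is at most $\bigl(1+3(n+1)/\Delta\bigr)\gamma_n^\star(\Delta)$.
\end{enumerate}
\end{theorem}

\section{Lower bound: every dimension yields a spike}\label{sec:lb}

\begin{proposition}[Lower bound]\label{prop:lb}
For every $\Delta>0$ and $K\in\mathcal K$, some admissible pair $(A,w)$ gives $|x_{n+1}|\ge G_0$.
\end{proposition}

\begin{proof}
We choose orthonormal vectors $f_1,\dots,f_n$ during play, so that $x_t\in X_t:=\operatorname{span}(f_1,\dots,f_t)$ and $h_t:=\ip{x_t}{f_t}\ge1+\dots+\Delta^{t-1}$. First take a unit $f_1$ with $u_0=|u_0|f_1$, and let $w_0=f_1$.

At time $t\le n$ the matrix has been defined on $X_{t-1}$. This fixes the history, and therefore also $m=u_t+A(x_t-h_tf_t)$. If $t<n$, choose a unit $f_{t+1}\perp X_t$ such that the component of $m$ orthogonal to $X_t$ is a nonnegative multiple of $f_{t+1}$. Set $Af_t=\Delta f_{t+1}$ and $w_t=f_{t+1}$. Then $x_{t+1}\in X_{t+1}$ and $h_{t+1}\ge\Delta h_t+1$. If $t=n$, choose $f=\pm f_1$ with $\ip mf\ge0$, and set $Af_n=\Delta f$ and $w_n=f$. Then $|x_{n+1}|\ge\Delta h_n+1\ge G_0$, and $A/\Delta$ is orthogonal.
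\end{proof}

\section{Upper bound: no dimension yields more}\label{sec:ub}

For $n=1$ the upper bound is Ho's theorem, and also follows from Theorem~\ref{thm:free}. This section treats $n\ge2$ and large $\Delta$. The case $\Delta=1$ is in Appendix~\ref{app:one}.

\subsection{Covariances, centering, and the window lemma}

For a finitely supported probability measure on $S$ with mean $\bar A$, form the covariance $C=\E\,(A-\bar A)^\top(A-\bar A)$. Let $\Cov(S)$ be the set of all such matrices. For all $v,a\in\R^n$,
\begin{equation}\label{eq:cov}
0\preceq C\preceq\Delta^2I-\bar A^\top\bar A,\qquad v^\top Cv\le\max_{A\in S}|Av-a|^2 .
\end{equation}
In particular $x^\top Cx\le1$ for $C\in\Cov(S_y)$. Note also that $\Cov(S_y)\subseteq\Cov(S)$.

\begin{definition}[Experiment]
An \emph{experiment} on $(C,x)$, where $C\succeq0$, consists of a Euclidean space $H$, a linear map $T:\R^n\to H$ with $T^*T=C$, and a vector $w\in H$ with $|w|\le1$. Its \emph{outcome} is the vector $h=Tx+w$ and the symmetric matrix $C'$ defined by $v^\top C'v=\dist(Tv,\R h)^2$.
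\end{definition}

Think of $h$ as the next state and $C'$ as the uncertainty that survives it. The following lemma turns inequalities for experiments into control actions.

\begin{lemma}[Centering]\label{lem:center}
Let $V:\{0\preceq C\preceq\Delta^2I\}\to[0,\infty]$ be convex and nonincreasing. Suppose that $|h|^2\le V(C')$ in every experiment on $(C,x)$ with $C\in\Cov(S)$. Then some $z\in Y$ satisfies
\[
|y-z|^2\le V(C)\qquad\text{for all }y\in Y\text{ and }C\in\Cov(S_y).
\]
\end{lemma}

\begin{proof}
Since $Y$ is compact, it suffices to treat finitely many pairs $(y_i,C_i)$ with $V(C_i)<\infty$. Let $C_i$ come from the measure $\nu_i$ on $S_{y_i}$, and let $z$ minimize $\varphi(z)=\max_i\bigl(|y_i-z|^2-V(C_i)\bigr)$ over $\R^n$. The optimality condition gives probability weights $\pi_i$ on the maximizing indices with $z=\sum\pi_iy_i$. Hence $z\in Y$ and
\[
\varphi(z)=\sum\pi_i|y_i-z|^2-\sum\pi_iV(C_i).
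\]
Draw $i$ from $\pi$ and then $A$ from $\nu_i$. Let $H$ be the $L^2$ space of $\R^n$-valued functions of $(i,A)$. Put $Tv=(A-\E A)v$, and let $w$ be $y_i-Ax$ minus its mean. This is an experiment on a member of $\Cov(S)$, with $h=y_i-\sum_j\pi_jy_j$. The line $\R h$ consists of functions of $i$ alone, and the squared distance from $Tv$ to the space of all such functions is $\sum\pi_iv^\top C_iv$. Therefore
\begin{equation}\label{eq:mix}
|h|^2=\sum_i\pi_i\Bigl|y_i-\sum_j\pi_jy_j\Bigr|^2,\qquad C'\succeq\sum_i\pi_iC_i .
\end{equation}
So $|h|^2\le V(C')\le\sum\pi_iV(C_i)$, that is, $\varphi(z)\le0$.
\end{proof}

To compute in an experiment, let $c_1,\dots,c_n$ be the eigenvalues of $C/\Delta^2$, put $c_0=0$, and let $c_{-i}$ be the list $c_0,\dots,c_n$ with $c_i$ removed. The images under $T$ of an orthonormal eigenbasis are orthogonal. After enlarging $H$ if necessary, we can therefore choose $n+1$ orthonormal vectors whose span contains $w$ and the range of $T$, and in which
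\[
h_i=R\sqrt{c_i}\,\xi_i+w_i\quad(0\le i\le n),\qquad R=\Delta|x|,\quad \sum\xi_i^2\le1,\quad\sum w_i^2\le1 .
\]

\begin{lemma}[Identities for one experiment]\label{lem:id}
For $0\le m\le n$,
\begin{equation}\label{eq:id}
|h|^2\sigma_m(C')=\Delta^{2m}\sum_{i=0}^n\sigma_m(c_{-i})\,h_i^2 .
\end{equation}
For every splitting $x=x'+x''$,
\begin{equation}\label{eq:split}
|h|\,\sigma_m(C')^{1/2}\le|x'|\,\sigma_{m+1}(C)^{1/2}+\bigl(1+|Tx''|\bigr)\sigma_m(C)^{1/2}.
\end{equation}
For all $g>0$ and all weights $\omega_i\ge0$,
\begin{equation}\label{eq:cs}
\sum_i\omega_ih_i^2\le(1+g)\max_i\omega_i\bigl(1+R^2c_i/g\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Assume $h\ne0$. In the eigenbasis, $C'/\Delta^2=\operatorname{diag}(c_i)-bb^\top$ with $b_i=\sqrt{c_i}\,h_i/|h|$. Its principal minor on an index set $J$ is $\prod_{j\in J}c_j\cdot\sum_{i\notin J}h_i^2/|h|^2$. Summing over $|J|=m$ gives \eqref{eq:id}.

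The square root of the right side of \eqref{eq:id} is a seminorm of $h$, bounded by $\sigma_m(C)^{1/2}$ times the norm. On $Tx'$ it is at most $\sigma_{m+1}(C)^{1/2}|x'|$, because $c_i\sigma_m(c_{-i})\le\sigma_{m+1}(c)$. The triangle inequality for $h=Tx'+(Tx''+w)$ gives \eqref{eq:split}. Finally, $h_i^2\le(1+R^2c_i/g)(w_i^2+g\xi_i^2)$ by Cauchy--Schwarz, which gives \eqref{eq:cs}.
\end{proof}

We measure the uncertainty left in $m$ directions by
\[
\Phi_m(C)=\min\{\Delta^m,\sigma_m(C)^{1/2}\},\qquad\Phi_m(S)=\sup_{C\in\Cov(S)}\Phi_m(C).
\]
Thus $\Phi_0=1$, $\Phi_{n+1}=0$, and $\sigma_m\le\binom nm\Phi_m^2$ on $\Cov(S)$. We say that \emph{the estimate $[m,L]$ holds} at a position if $|h|\Phi_m(C')\le L$ in every experiment on $(C,x)$ with $C\in\Cov(S)$. A center $z\in Y$ \emph{achieves} $[m,L]$ if $|y-z|\Phi_m(S_y)\le L$ for all $y\in Y$. Put $N=4^{n+1}$.

\begin{corollary}\label{cor:center}
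Let $0\le m\le n$ and $L>0$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $[m,L]$ holds, then some center achieves it.
\item If $[m,L]$ holds, then $D\,\Phi_m(S_y)\le2^{n+2}L\le NL$ for all $y\in Y$.
\item For all $y,z\in Y$ we have $|y-z|\Phi_m(S_y)\le N\bigl(r\Phi_{m+1}(S)+\Phi_m(S)\bigr)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Lemma~\ref{lem:center} to $V=L^2\max\{\Delta^{-2m},1/\sigma_m\}$. This is convex and nonincreasing because $\sigma_m^{1/m}$ is concave and nondecreasing. For (ii), take $C\in\Cov(S_y)$ and $y'\in Y$ with $|y-y'|\ge D/2$. The construction leading to \eqref{eq:mix}, with weight $\frac12$ on each of $y$ and $y'$, gives an experiment with $|h|\ge D/4$ and $C'\succeq C/2$. Hence $D\,\Phi_m(C)\le4\cdot2^{m/2}L$. For (iii), apply (ii) with $L=2^{n/2}(r\Phi_{m+1}(S)+\Phi_m(S))$, which is valid by \eqref{eq:split} with $x''=0$.
\end{proof}

\begin{lemma}[Window lemma of order $k$]\label{lem:window}
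Let $\Delta\ge n$ and $1\le k\le n$. If $r\Phi_k(S)\le G_k$, then $[k-1,G_{k-1}]$ holds.
\end{lemma}

\begin{proof}
Put $g=G_k/\Delta^{k-1}\ge\Delta$, so that $G_{k-1}=(1+g)\Delta^{k-1}$. In any experiment the hypothesis gives $R\min\{1,\sigma_k(c)^{1/2}\}\le g$. If $R\le g$, then $|h|\le1+g$ and we are done. Otherwise $\mu=R^2/g$ satisfies $\mu\sigma_k(c)\le g$ and $\mu\ge g\ge k-1$.

For any list of numbers in $[0,1]$ we have $\sigma_{k-1}\le1+(k-1)\sigma_k$. Indeed, both sides are affine in each variable, so it suffices to consider a list of zeros and ones, with $j$ ones. The inequality $\binom j{k-1}\le1+(k-1)\binom jk$ is immediate if $j\le k$ or $k=1$. In the other cases $\binom j{k-1}\le\frac k2\binom jk\le(k-1)\binom jk$. Consequently
\[
\sigma_{k-1}(c_{-i})(1+\mu c_i)\le1+\mu\bigl(\sigma_k(c_{-i})+c_i\sigma_{k-1}(c_{-i})\bigr)=1+\mu\sigma_k(c)\le1+g .
\]
Now \eqref{eq:id} and \eqref{eq:cs} give $|h|\sigma_{k-1}(C')^{1/2}\le(1+g)\Delta^{k-1}$.
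\end{proof}

\begin{remark}[What remains]
If one center could be used for all orders at once, the bounds $r\Phi_k(S)\le G_k$ would propagate, and $k=0$ would give the theorem. But Corollary~\ref{cor:center} supplies a separate center for each order, and a minimum of convex functions need not be convex. We will show that it is enough to enforce two consecutive orders for a bounded number of steps, and that this can be done.
\end{remark}

Two more tools follow from the identity
\begin{equation}\label{eq:st}
|v-(1-\theta)a-\theta b|^2=(1-\theta)|v-a|^2+\theta|v-b|^2-\theta(1-\theta)|a-b|^2 .
\end{equation}

\begin{lemma}[Apollonius ball]\label{lem:ap}
If $|v-y|\le1<|y|$, then $\bigl|v-(1-|y|^{-2})y\bigr|\le|v|/|y|$.
\end{lemma}

\begin{proof}
Use \eqref{eq:st} with $a=0$, $b=y$ and $\theta=1-|y|^{-2}$. The last two terms sum to at most zero.
\end{proof}

\begin{lemma}[Repairing a center]\label{lem:repair}
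Let $\eta>0$. If $z_0$ achieves $[m,(1+\eta)L]$ and $z_1$ achieves $[m,L]$, then some $z$ with $|z-z_0|\le\sqrt{2\eta}\,D$ achieves $[m,L]$.
\end{lemma}

\begin{proof}
Let $\ell=|z_1-z_0|$. If $\ell\le\sqrt{2\eta}\,D$, take $z=z_1$. Otherwise put $\theta=2\eta D^2/\ell^2<1$ and $z=(1-\theta)z_0+\theta z_1\in Y$. Then $|z-z_0|\le\sqrt{2\eta}\,D$. For $y$ with $\varrho=L/\Phi_m(S_y)$ finite,
\[
|y-z_0|^2-\varrho^2\le\bigl(1-(1+\eta)^{-2}\bigr)|y-z_0|^2\le2\eta D^2 .
\]
By \eqref{eq:st}, $|y-z|^2-\varrho^2\le(1-\theta)(2\eta D^2-\theta\ell^2)=0$.
\end{proof}

\subsection{Leaving the unit ball}

Fix $M=n(5N)^n$ and assume $\Delta\ge M$. We say that $\delta$ \emph{bounds a subspace $X$ on $S$} if $\tr(C|_X)\le\delta^2$ for all $C\in\Cov(S)$.

\begin{definition}[Ready position]
A position is \emph{ready} if some $\delta$ bounds a line $X$ on $S$, and
\begin{enumerate}[label=(R\arabic*),nosep,leftmargin=3em]
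\item $r\le3M\Delta$ and $\Phi_n(S)\le\Delta^n/M$;
\item $r\Phi_n(S)\le G_n$ and $r\Phi_{n-1}(S)\le G_{n-1}$;
\item $r\Phi_{n-1}(S)\,\delta\le\Delta^n+\frac34\Delta^{n-1}$.
\end{enumerate}
\end{definition}

Condition (R3) limits what the adversary can gain by returning to $X$ later. What matters is that the coefficient $\frac34$ is less than $1$.

\begin{proposition}[Opening]\label{prop:open}
For large $\Delta$, the controller can ensure that either the state stays in the unit ball forever, or a ready position is reached with all states so far bounded by $3M\Delta$.
\end{proposition}

\begin{proof}
Play $z=0$ while the state is in the unit ball. Let $x=Ax^-+w$ be the first state outside it, so that $0<|x^-|\le1$. Put
\[
\rho=|x|\in(1,1+\Delta],\qquad p=1/\rho,\qquad q=\sqrt{1-p^2},\qquad d=x^-/|x^-| .
\]
Let $S$ be the consistent set at this time, and put $\tilde a=q^2x/|x^-|$. Every $A\in S$ has $|Ax^--x|\le1<|x|$. Hence $\ip{Ad}{\tilde a}\ge0$, and $|Ad-\tilde a|\le p\Delta$ by Lemma~\ref{lem:ap}.

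If $\rho\ge M$, the position is already ready, with $X=\R d$ and $\delta=p\Delta$. Indeed, $\Phi_{n-1}\le\Delta^{n-1}$, and Hadamard's inequality gives $\Phi_n\le\delta\Delta^{n-1}$.

Suppose that $\rho<M$. We reach a ready position in one more step.

\emph{Step 1 (the center).} Let $\hat a=\theta\tilde a$ with $\theta=\min\{1,q\Delta/|\tilde a|\}$. Then
\begin{equation}\label{eq:hat}
|\hat a|\le q\Delta,\qquad\ip{Ad}{\hat a}\ge0,\qquad|Ad-\hat a|\le p\Delta\qquad(A\in S).
\end{equation}
Only the last claim with $\theta<1$ needs proof. In that case $\theta|\tilde a|^2\ge q^2\Delta^2$, so \eqref{eq:st} gives
\[
|Ad-\hat a|^2\le(1-\theta)\Delta^2+\theta p^2\Delta^2-(1-\theta)q^2\Delta^2=p^2\Delta^2 .
\]
Play $z=\ip dx\,\hat a$ and let $y$ be observed. Put $e=x/\rho$, $X=\R e$ and $\delta=\min\{p,\Delta/|y|\}$. By \eqref{eq:cov} and Lemma~\ref{lem:ap}, $\delta$ bounds $X$ on $S_y$. Since $|y-z|\le1+2\rho\Delta$ and $\Phi_n(S_y)\le\delta\Delta^{n-1}\le\Delta^{n-1}$, the new position satisfies (R1).

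\emph{Step 2 (two orders at once).} Fix a measure $\nu$ on $S_y$, with mean $\bar A$ and covariance $C_\nu$. In $L^2(\nu;\R^n)$ put $Tv=Av-\ip dv\,\hat a$ and $w=y-Ax$. In this experiment $h$ is the constant $y-z$, so $C'\succeq C_\nu$. The diagonal blocks of $T^*T$ on $\R d$ and $d^\perp$ are at most $p^2\Delta^2$ and $\Delta^2I$. Let $Q\succeq0$ be the block-diagonal matrix that raises both to equality. Replace $T$ by $v\mapsto(Tv,Q^{1/2}v)$ and $w$ by $(w,0)$. This decreases neither $|h|$ nor any $\dist(Tv,\R h)$, so it suffices to bound $|h|\Phi_m(C')$ in the enlarged experiment.

There, $c_1,\dots,c_n$ are $1+\zeta$, $p^2-\zeta$ and $n-2$ ones, for some $\zeta\in[0,p^2]$. Their product is at most $p^2$. So \eqref{eq:split} with $m=n$ and $x''=0$ gives $|h|\Phi_n(C')\le\Delta^n=G_n$.

For the other order put $t_i=\sigma_{n-1}(c_{-i})$ and $s_i=c_i-p^2$. From the list of eigenvalues,
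\[
t_i\le1-s_i,\quad t_ic_i\le p^2\quad(i\ge1),\qquad t_0=\sum_{i\ge1}t_i\le n .
\]
Let $\kappa=\Delta/((1+\Delta)p^2)$, $\vartheta=\min\{1,\kappa\}$ and $\omega_i=1-\vartheta+\vartheta t_i$. We claim that
\begin{equation}\label{eq:claim}
\omega_i\,(1+\Delta c_i/p^2)\le1+\Delta\qquad(0\le i\le n).
\end{equation}
For $i=0$ the left side is at most $n$. For $i\ge1$ it equals $(1+\Delta)\,\omega_i(1+\kappa s_i)$, where $0\le\omega_i\le1-\vartheta s_i$. If $\vartheta=\kappa$ or $s_i\le0$, then $0\le1+\kappa s_i\le1+\vartheta s_i$, and \eqref{eq:claim} follows. Otherwise $\omega_i=t_i\le1$, and \eqref{eq:claim} follows from $t_ic_i\le p^2$.

By \eqref{eq:id}, and \eqref{eq:cs} with $g=\Delta$ and $R=\Delta/p$,
\[
\frac{|h|^2\Phi_{n-1}(C')^2}{\Delta^{2n-2}}=\min\Bigl\{\sum h_i^2,\ \sum t_ih_i^2\Bigr\}\le\sum\omega_ih_i^2\le(1+\Delta)^2 .
\]
This proves (R2).

\emph{Step 3 (the margin).} If $\rho\ge1+1/(4\Delta)$, then (R3) follows from (R2) and $\delta\le p$, because $(1+\Delta)p\le\Delta+\frac34$.

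Otherwise $q^2\le2(\rho-1)\le1/(2\Delta)$. Write $d=\ip de\,e+\alpha v$ with $v\perp e$ a unit vector and $|\alpha|\le1$, and put $b=|\bar Av|/\Delta$. By \eqref{eq:hat},
\[
-\ip de\ip{\bar Ae}{\hat a}\le\alpha\ip{\bar Av}{\hat a}\le bq\Delta^2 .
\]
Since $|y-\rho\bar Ae|\le1$ and $|z|\le\rho q\Delta$, it follows that
\[
|y-z|^2\le|y|^2+2\rho q\Delta+\rho^2\Delta^2(2bq+q^2).
\]
Use $\delta\le\Delta/|y|$ on the first term and $\delta\le1/\rho$ on the others to get
\[
\delta^2|y-z|^2\le\Delta^2\bigl(1+2q/\Delta+2bq+q^2\bigr).
\]
Next apply Hadamard's inequality to the principal minors of $C_\nu$, in an orthonormal basis containing $e$ and $v$. By \eqref{eq:cov}, $v^\top C_\nu v\le\Delta^2(1-b^2)$ and $e^\top C_\nu e\le1$. Therefore
\[
\sigma_{n-1}(C_\nu)\le\Delta^{2n-2}\bigl(1-b^2+n/\Delta^2\bigr).
\]
Multiply the last two displays, and use $1+\xi\le\exp\xi$ and $2bq-b^2\le q^2$:
\[
|y-z|\,\Phi_{n-1}(C_\nu)\,\delta\le\Delta^n\exp\Bigl(q^2+\frac q\Delta+\frac n{2\Delta^2}\Bigr)\le\Delta^n+\bigl(\tfrac12+o(1)\bigr)\Delta^{n-1}.
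\]
This proves (R3) for large $\Delta$.
\end{proof}

\subsection{The $n$ critical steps}

Call the ready position \emph{stage $n-1$}, and lower the stage index by one at each step. From now on all centers lie in $Y$. By (R1) and \eqref{eq:diam},
\begin{equation}\label{eq:size}
r=O(\Delta^{n-k})\qquad\text{at stage }k .
\end{equation}
At stage $k$ put $\Lambda=r\Phi_k(S)$. For as long as needed, we carry a subspace $X$ of dimension $n-k$ and a number $\delta$ that bounds it on $S$. For $k\ge1$ write
\[
x=r(\chi f+se),\qquad f\in X^\perp,\quad e\in X,\quad|f|=|e|=1,\quad\chi,s\ge0,\quad\chi^2+s^2=1,
\]
and let $X'=X+\R f$. We write $\Lambda'$ and $\delta'$ for the quantities at the next stage. Put $\varepsilon_1=N^{-n}/2$.

The next lemma says that tilting the state towards $X$ multiplies the bound on $\Lambda$ by about $\chi$, and multiplies $\delta$ by about $1/\chi$.

\begin{lemma}[Tilt]\label{lem:tilt}
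At a stage $1\le k\le n-1$, suppose that $\varepsilon_1\Delta^n\le\Lambda\le2\Delta^n$ and $\Lambda\delta\le\Pi$, where $\Delta^n\le\Pi\le2\Delta^n$. Put $\err=s\Delta^{n-1}+\Delta^{n-2}$.
\begin{enumerate}[label=(\roman*),nosep]
\item The estimate $[k-1,L]$ holds with $L=\chi\Lambda+O(\err)$.
\item If also $\chi\Lambda\ge\varepsilon_1\Delta^n$, then some $\delta'$ bounds $X'$ on every $S_y$ and satisfies
\begin{equation}\label{eq:prod}
L\delta'\le\Pi+O(\err),\qquad\Phi_k(S_y)\le\bigl(1+O(\Delta^{-2})\bigr)\,\delta'\,\Phi_{k-1}(S_y).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $0\preceq C\preceq\Delta^2I$ has trace at most $\beta^2=O(1)$ on a subspace of dimension $n-j$. Then its $n-j$ smallest eigenvalues sum to at most $\beta^2$. Every term of $\sigma_{j+1}$, and all but one term of $\sigma_j$, contains one of these eigenvalues. So $\sigma_{j+1}\le\beta^2\sigma_j$ and $\sigma_j\le\Delta^{2j}(1+O(\Delta^{-2}))$, which give
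\begin{equation}\label{eq:gap}
\sigma_j(C)^{1/2}\le\bigl(1+O(\Delta^{-2})\bigr)\Phi_j(C),\qquad
\Phi_{j+1}(C)\le\bigl(1+O(\Delta^{-2})\bigr)\beta\,\Phi_j(C).
\end{equation}

(i) Here $\delta\le2/\varepsilon_1$. Apply \eqref{eq:split} with $m=k-1$, $x'=r\chi f$ and $x''=rse$. By \eqref{eq:gap} with $j=k$, the first term is at most $\chi\Lambda+O(\Delta^{n-2})$. The second is $O\bigl((1+rs\delta)\Delta^{k-1}\bigr)$, which is $O(\err)$ by \eqref{eq:size}.

(ii) For $C\in\Cov(S_y)$ we have $x^\top Cx\le1$, hence $r\chi\,(f^\top Cf)^{1/2}\le1+rs\delta$. So we may take $\delta'^2=\delta^2+(s\delta+1/r)^2/\chi^2$. Since $\Lambda/r\le\Delta^{n-1}$,
\[
(\chi\Lambda\delta')^2=\Lambda^2\Bigl(\delta^2+\frac{2s\delta}r+\frac1{r^2}\Bigr)\le\Pi^2+2s\Pi\Delta^{n-1}+\Delta^{2n-2}\le(\Pi+\err)^2 .
\]
In particular $\delta'\le4/\varepsilon_1$, and the first part of \eqref{eq:prod} follows. The second is \eqref{eq:gap} with $j=k-1$.
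\end{proof}

\begin{proposition}[Two orders can be enforced together]\label{prop:crit}
For large $\Delta$, the controller can keep the $n$ states that follow a ready position within $G_0$, using centers in $Y$.
\end{proposition}

\begin{proof}
We maintain, at the stages $k=n-1,\dots,0$, the invariant
\begin{equation}\label{eq:inv}
\Lambda=r\Phi_k(S)\le G_k,\qquad r\Phi_{k+1}(S)\le G_{k+1}.
\end{equation}
This suffices. At stages $k\ge1$ we have $r=O(\Delta^{n-1})\le G_0$ by \eqref{eq:size}. At stage $0$ the first inequality reads $r\le G_0$. The second, with Lemma~\ref{lem:window} and Corollary~\ref{cor:center}(i), gives a center that keeps the following state within $G_0$.

The invariant holds at stage $n-1$ by (R2). The steps down to stage $0$ fall into three consecutive phases, any of which may be empty. They involve a constant $\varepsilon=\varepsilon(n)\in(0,\frac14)$, fixed below.

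\emph{Phase I (while $\chi\Lambda>(1-\varepsilon)\Delta^n$).} In this phase we also maintain
\[
\Lambda\delta\le\Pi_k:=\Delta^n+\Bigl(\frac78-\frac{k+1}{8n}\Bigr)\Delta^{n-1},
\]
which at $k=n-1$ is (R3). Since $\Lambda\le G_k=(1+o(1))\Delta^n$, we have $\chi\ge1-2\varepsilon$ and so $s\le2\sqrt\varepsilon$. By Lemmas~\ref{lem:window} and~\ref{lem:tilt}, the estimate $[k-1,\min\{L,G_{k-1}\}]$ holds. Play a center that achieves it. Then $\Lambda'\le G_{k-1}$ and
\[
\Lambda'\delta'\le\Pi_k+O\bigl(\sqrt\varepsilon\,\Delta^{n-1}+\Delta^{n-2}\bigr).
\]
The implied constant does not depend on $\varepsilon$. Fix $\varepsilon$ so small that the right side is at most $\Pi_{k-1}$ for large $\Delta$. By \eqref{eq:prod},
\[
|y-z|\Phi_k(S_y)\le\bigl(1+O(\Delta^{-2})\bigr)\bigl(\Delta^n+\tfrac78\Delta^{n-1}\bigr)\le\Delta^n+\Delta^{n-1}\le G_k .
\]
So \eqref{eq:inv} holds at stage $k-1$.

After Phase I we only play centers that achieve $[k,G_k]$. They exist by the second half of \eqref{eq:inv}, Lemma~\ref{lem:window} and Corollary~\ref{cor:center}(i), and they preserve that half. It remains to choose them so that $\Lambda'\le\Delta^n$.

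\emph{Phase II (afterwards, while $\chi\Lambda\ge\varepsilon_1\Delta^n$).} In this phase we maintain
\begin{equation}\label{eq:two}
\chi\Lambda\le(1-\varepsilon+o(1))\Delta^n,\qquad\Lambda\delta\le(1+o(1))\Delta^n .
\end{equation}
Both hold when Phase I ends. Lemma~\ref{lem:tilt} gives $L\le\chi\Lambda+o(\Delta^n)$ with $L\delta'\le(1+o(1))\Delta^n$. Let $z_0$ achieve $[k-1,L]$. By \eqref{eq:prod}, $z_0$ also achieves $[k,(1+\eta)G_k]$ for some positive $\eta=o(1)$. Lemma~\ref{lem:repair} gives a center $z$ that achieves $[k,G_k]$ and satisfies $|z-z_0|\le\sqrt{2\eta}\,D$. Play $z$. By Corollary~\ref{cor:center}(ii),
\[
\Lambda'\le L+\sqrt{2\eta}\,D\,\Phi_{k-1}(S_y)\le\bigl(1+N\sqrt{2\eta}\bigr)L .
\]
Hence $\Lambda'\le(1-\varepsilon+o(1))\Delta^n\le\Delta^n$, and \eqref{eq:two} holds at the next stage. There are fewer than $n$ such steps, so the errors remain $o(1)$.

\emph{Phase III (from the first stage with $\chi\Lambda<\varepsilon_1\Delta^n$).} Play any center that achieves $[k,G_k]$. The first such step gives $\Lambda'\le(N\varepsilon_1+o(1))\Delta^n$. This follows from Corollary~\ref{cor:center}(iii) if $\Lambda<\varepsilon_1\Delta^n$, and otherwise from Lemma~\ref{lem:tilt}(i) and Corollary~\ref{cor:center}(ii). We no longer need $X$ or $\delta$. At each later step Corollary~\ref{cor:center}(iii) gives $\Lambda'\le N(\Lambda+\Delta^{n-2})$. Thus $\Lambda'\le(N^n\varepsilon_1+o(1))\Delta^n\le\Delta^n$ throughout.
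\end{proof}

\subsection{After the last spike}

\begin{proposition}[Settling]\label{prop:settle}
After any $n$ steps from a ready position with centers in $Y$, the controller can keep all later states within $\Delta^n$.
\end{proposition}

\begin{proof}
By (R1) and $\Delta\ge M$, we have $\Phi_m(S)\le\Delta^n/M\le5^{-n}\Delta^n$ for all $m$, from the ready position on. Let $b_j$ be the maximum of $r\Phi_m(S)$ over $n-j+1\le m\le n+1$ after $j$ steps. Then $b_0=0$, and $b_{j+1}\le N(b_j+\Delta^n/M)$ by Corollary~\ref{cor:center}(iii). So $b_n\le nN^n\Delta^n/M=5^{-n}\Delta^n$.

Put $\psi(C)^2=\det(I+4C)=\sum_m4^m\sigma_m(C)$. Since $\sigma_m\le\binom nm\Phi_m^2$, after these $n$ steps we have
\begin{equation}\label{eq:psi}
\psi(C)\le\tfrac12\Delta^n,\qquad r\,(\psi(C)^2-1)^{1/2}\le\Delta^n\qquad(C\in\Cov(S)).
\end{equation}
At any position satisfying \eqref{eq:psi}, Minkowski's inequality and \eqref{eq:split} with $x''=0$ give, in every experiment,
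\[
|h|\psi(C')\le\tfrac12r\,(\psi(C)^2-1)^{1/2}+\psi(C)\le\Delta^n .
\]
The function $\Delta^{2n}/\psi^2$ is convex and nonincreasing. So Lemma~\ref{lem:center} gives a center with $|y-z|\psi(C)\le\Delta^n$ for all $y\in Y$ and $C\in\Cov(S_y)$. This restores \eqref{eq:psi}. Since $\psi\ge1$, it also bounds the new state by $\Delta^n$.
\end{proof}

For $n\ge2$ and large $\Delta$ we have $3M\Delta\le G_0$. Running the laws of Propositions~\ref{prop:open}, \ref{prop:crit} and~\ref{prop:settle} in succession therefore keeps $|x_t|\le G_0$ for all $t$. With Proposition~\ref{prop:lb} and Appendix~\ref{app:one}, this proves Theorem~\ref{thm:main}.

\section{Why the prior can be dropped}\label{sec:free}

In dimension one the mechanism is short. The error $E_t=a-\hat A_t$ satisfies $x_{t+1}=E_tx_t+w_t$, and Lemma~\ref{lem:ap} gives $|E_{t+1}|\max\{1,|x_{t+1}|\}\le|E_t|$. Hence $|x_{t+2}|\le1+|E_t|\le1+|a|$. The general proof follows the same product on every subspace.

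\begin{proof}[Proof of Theorem~\ref{thm:free}]
At a given time write $E=A-\hat A$, and use the inner product defined by $P$. For a subspace $U$ of dimension $k\ge1$ with $P$-orthonormal basis $v_1,\dots,v_k$, set
\[
p(U)=\frac1{\vol(v_1,\dots,v_k)},\qquad\tau(U)=\sum_i|Ev_i|^2,\qquad\Theta(U)=p(U)\Bigl(\frac{\tau(U)}k\Bigr)^{k/2}.
\]
Here $\vol$ is the Euclidean volume of the parallelepiped. None of the three depends on the basis. Let $\Theta(\{0\})=1$. Primes denote values after one step from the state $x$, and $\rho=|x'|$.

\emph{Step 1 (subspaces containing $x$).} Suppose $\rho>1$, and let $Z$ be the $P$-orthogonal complement of $x$. The update changes neither $Ev$ nor $Pv$ for $v\in Z$. Moreover $P'x=Px/\rho^2$, and $|E'x|\le|Ex|/\rho$ by Lemma~\ref{lem:ap}. So $0\prec P'\preceq P$, and every $U\ni x$ has $p'(U)=p(U)/\rho$ and $\tau'(U)\le\tau(U)$. Taking $U=\R^n$ shows that $\tau(\R^n)$ never increases. Hence, at all times and for all $U$ of dimension $k$,
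\[
p(U)\le1,\qquad\tau(U)\le\|A\|_F^2,\qquad\Theta(U)\le F_k .
\]
It follows that $\rho\,\Theta'(U)\le F_k$ whenever $x\in U$ or $\rho\le1$.

\emph{Step 2 (other subspaces).} Let $\rho>1$, $x\notin U$ and $k\ge1$. Put $W=U+\R x$, $s=(x^\top Px)^{1/2}$ and $\beta=|Ex|/s$. Choose the basis of $U$ so that $v_1,\dots,v_{k-1}\in Z$. Then $v_k=\alpha f+\kappa x/s$, where $f\in Z$ is a $P$-unit vector, $\alpha>0$ and $\alpha^2+\kappa^2=1$. The vectors $v_1,\dots,v_{k-1},f,x/s$ form a $P$-orthonormal basis of $W$, with volume $\vol(v_1,\dots,v_k,x)/(\alpha s)$. Therefore
\begin{equation}\label{eq:vol}
\alpha s\,p(U)\le|x|\,p(W).
\end{equation}
The $v_i$ remain orthogonal for $P'$, and $v_k$ has $P'$-norm $\ell/\rho$, where $\ell=(\rho^2\alpha^2+\kappa^2)^{1/2}$. Thus
\[
\rho\,p'(U)=\ell\,p(U),\qquad\frac\rho\ell\,|E'v_k|\le|Ef|+\frac\beta\ell .
\]
With $b=\tau(W)-\beta^2$ this gives $\tau'(U)^{1/2}\le b^{1/2}+\beta/\ell$. Each of $\tau'(U)^{1/2}$, $b^{1/2}$ and $\beta$ is at most $\|A\|_F$, so the mean value theorem gives
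\[
(\tau'(U)/k)^{k/2}\le(b/k)^{k/2}+kF_k/\ell .
\]
Also $\rho\le1+s\beta$, so $\ell\le\alpha s\beta+2$. By \eqref{eq:vol} and the inequality of arithmetic and geometric means,
\[
\rho\,\Theta'(U)\le|x|\,p(W)\,\beta\,(b/k)^{k/2}+(k+2)F_k\le|x|\,\Theta(W)+(k+2)F_k .
\]

\emph{Step 3 (summation).} Let $B_k$ be the supremum of $|x_t|\Theta_t(U)$ over all $t$ and all $U$ of dimension $k$. Since $x_0=0$, Steps 1 and 2 give $B_n\le F_n$ and $B_k\le B_{k+1}+(k+2)F_k$ for $1\le k<n$. Finally $|x'|\le1+|Ex|=1+|x|\Theta(\R x)$, so $B_0\le1+B_1$. This proves \eqref{eq:free}, and (i) follows with Proposition~\ref{prop:lb}.

If $\|A\|\le\Delta$, then $F_k\le\Delta^k(n/k)^{k/2}\le\Delta^n(\sqrt{\mathrm e}/\Delta)^{n-k}$. For $\Delta\ge4$ the right side of \eqref{eq:free} is therefore at most
\[
\Delta^n\Bigl(1+\frac{(n+1)\sqrt{\mathrm e}}{\Delta-\sqrt{\mathrm e}}\Bigr)\le\Delta^n\Bigl(1+\frac{3(n+1)}\Delta\Bigr).
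\]
Since $\Delta^n\le\gamma_n^\star(\Delta)$, this proves (ii).
\end{proof}

\section{Discussion and outlook}\label{sec:outlook}

\paragraph{The remaining radii.} We conjecture that $\gamma_n^\star(\Delta)=G_0$ for all $n$ and all $\Delta>0$. The window lemma needs only $\Delta\ge n$. Our threshold is much larger, mainly because Phase II takes a square root of its error at every step. For $\Delta<1$ the zero input guarantees $1/(1-\Delta)$, which exceeds $G_0$ by $\Delta^{n+1}/(1-\Delta)$.

\paragraph{Other priors.} The set of matrices with entries bounded by $\Delta$ contains the spectral ball of radius $\Delta$ and lies in the Frobenius ball of radius $n\Delta$. Proposition~\ref{prop:lb} and Theorem~\ref{thm:free} thus give the growth order $\Delta^n$ that Ho conjectured for this set. They do not give its exact value.

\paragraph{The worth of the prior.} Knowing $\Delta$ does not improve the minimax peak when $n=1$. In dimension $n$, for $\Delta\ge4$, it improves it by a factor of at most $1+3(n+1)/\Delta$. We do not know whether a single law can be exactly optimal for all large $\Delta$ when $n\ge2$.

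\appendix

\section{The upper bound at $\Delta=1$}\label{app:one}

At $\Delta=1$ a single convex function suffices, in every dimension. Put $m(C)=n-\tr C\in[0,n]$ and
\[
v(m)=\begin{cases}1/(1-m),&0\le m\le\frac12,\\ 4m,&\frac12\le m\le1,\\ (1+m)^2,&m\ge1.\end{cases}
\]
The values and slopes match at the two junctions, so $v$ is convex and increasing. We have $(1-m)v(m)\le1$, and minimizing in one variable shows that
\begin{equation}\label{eq:v}
\sqrt{v(m)}=\min\{\beta+m/\beta:\ 0<\beta\le1,\ \beta^2\ge1-m\}.
\end{equation}
We maintain $r^2\le v(m(C))$ for all $C\in\Cov(S)$. This holds at the start and implies $r\le n+1=G_0$. By Lemma~\ref{lem:center} it suffices to show that $|h|^2\le v(m(C'))$ in every experiment.

Assume $h\ne0$, and put $b=T^*h/|h|$ and $\beta=|b|\le1$. Then $C'=C-bb^\top$, so $m':=m(C')=m+\beta^2$, where $m=m(C)$. The components of $Tx$ and $w$ orthogonal to $h$ cancel, and each has squared norm $x^\top C'x$. Hence
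\[
|h|\le\beta r+\sqrt{1-x^\top C'x}.
\]
If $m'\ge1$, then $\beta r\le\beta^2+m$ by \eqref{eq:v}, or trivially if $\beta=0$. So $|h|\le1+m'$, as required.

Otherwise put $d=1-m'>0$. Since $C'\preceq I$ and $\tr(I-C')=m'$, we have $C'\succeq dI$. Thus $|h|\le\beta r+\sqrt{1-dr^2}$. Cauchy--Schwarz gives $|h|^2\le1+\beta^2/d\le1/d$, which settles the case $m'\le\frac12$.

Finally let $d<\frac12$, and put $q=r\sqrt{1-m}\le\min\{1,r\}$. Then $\beta^2r^2=q^2-dr^2\le q^2(1-d)$, so
\[
|h|\le q\sqrt{1-d}+\sqrt{1-dq^2}.
\]
On $[0,1]$ the derivative of the right side in $q$ is at least $(1-2d)/\sqrt{1-d}>0$. Therefore $|h|\le2\sqrt{1-d}=\sqrt{v(m')}$. \qed

\end{document}
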